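# Sharp Sampling Limits for State-Constrained Adaptive Control of Second-Order Systems with an Unknown Constant Gain Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how poorly a constant gain matrix may be known if a sampled-data controller must never violate the state constraints. The plant is a fully actuated second-order system that starts at rest at the center of a box. It is subject to bounded disturbances and to measurement noise of size $\nu$, both of which may react to the input. The gain is block diagonal with largest block size $\kappa$, and its singular values lie in an interval whose endpoints have ratio $R$. Let $T$ be the sampling period and $\tau$ the shortest escape time of the uncontrolled plant. As $T+\nu\to0$, the largest ratio that a deterministic controller can tolerate satisfies $\ln R\sim\frac{\tau}{\kappa T}\ln\frac1{T+\nu}$. For $\kappa\ge2$, randomization with any fixed failure probability in $(0,1)$ replaces $\kappa$ by exactly $\kappa-1$. Knowing that the gain is symmetric positive definite improves neither limit. Any fixed fraction of either limit is attained by a probing law followed by Lyapunov-based model predictive control, with ultimate tracking error $O(T+\nu)$. When $\nu=O(T)$, the inputs remain within a constant multiple of those needed to oppose the disturbance at the weakest admissible gain.

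## I. Introduction

Safety-critical systems are often required to respect their constraints before their actuators have been calibrated. In continuous time, a controller can raise its effort until the plant responds and withdraw it immediately. A digital controller must hold each input for a full period. A small input is then masked by the disturbance, while a large one may cause a violation before the next measurement arrives.

Barrier Lyapunov functionals [2] and Lyapunov-based model predictive control (LMPC) [3] are established tools for constrained systems. Protoulis and Alexandridis [1] recently combined them with online estimation of an unknown gain. They treat a quadcopter as three second-order channels, each with its own scalar gain, and argue that their guarantees persist for a sufficiently small sampling period. This raises two questions. How much gain uncertainty can a given period accommodate? How much of that is owed to knowing which input drives which axis?

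Explicit sufficient periods are available in sampled-data funnel control [4] and its predictive version [5]. The bound in [5, Appendix], for relative degree one, is of order $R^{-2}$, where $R$ is the ratio of the upper and lower gain bounds. It therefore certifies $R=O(T^{-1/2})$, and reducing its conservatism is left open there. These results allow non-constant gains. For the constant gains considered in [1], we show that $R$ can grow faster than exponentially in $1/T$.

Searching through increasing gains is a classical idea [6]. Safe exploration by enlarging a set of admissible inputs is studied in [7], where a safe nominal action is known in advance. No such action exists in our setting. Growing probes identify linear systems under adversarial disturbances in [8], at the price of large state excursions. Other limits of digital feedback concern unknown drift [9] or finite data rates [10]. To our knowledge, a sharp relation between the sampling period and the uncertainty in a gain matrix has not been given.

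We derive this relation, to first order in $\ln R$, for box-constrained second-order plants that start at rest. The main contributions are:

- An adaptation law is developed that learns an $m\times m$ gain $B$ with $\|B\|\le b_{\max}$ while barely moving the plant. Its duration is governed by $\ln(b_{\max}^m/|\det B|)$. A single random direction reduces the worst-case duration by the factor $(m-1)/m$ when $m\ge2$.
- An LMPC scheme is built on the resulting estimate. Its contractive constraint is always compatible with a hard input bound, and it satisfies the state constraints between samples.
- Matching impossibility results are proved for all deterministic and all randomized controllers, even for symmetric positive definite gains.

The column exchange in our adaptation law is borrowed from the barycentric spanner algorithm [11]. Gaussian conditioning under adaptive queries is a standard lower-bound technique [8], [12], [13], and the counting step in Theorem 4 is in the spirit of [10].

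Section II formulates the problem. Sections III and IV present the adaptive design and the predictive controller, and Section V proves the limits. Section VI discusses attitude control, and Section VII concludes.

## II. Problem Formulation

### A. System Dynamics

We consider the multi-input form of the plant in [1]:

$$\dot x_1=x_2,\qquad \dot x_2=Bu+g(t),\qquad x(0)=0, \tag{1}$$

where $x_1,x_2,u\in\mathbb R^m$ and $g$ collects the drift and the disturbance. The state must remain in

$$\mathcal X=\{x:\ |x_1|_\infty<\bar x_1,\ |x_2|_\infty<\bar x_2\}.$$

*Assumption 1:* The signal $g$ is measurable and $|g(t)|_\infty\le D$, where $D>0$.

*Assumption 2:* At $t_k=kT$ the controller receives $y_k=(y_{1,k},y_{2,k})=x(t_k)+w_k$, with $|w_k|\le\nu$ and $\nu\ge0$. It then holds an input $u_k$ on $[t_k,t_{k+1})$.

*Assumption 3:* The matrix $B$ is constant and block diagonal with respect to a known partition of the axes, whose largest block has size $\kappa$. Its singular values lie in $[b_{\min},b_{\max}]$, where $b_{\min}>0$. We write $R=b_{\max}/b_{\min}$.

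*Remark 1:* The model of [1] has $\kappa=1$ and $g=f_n(x)+F(x)+d(t)$. A safety guarantee under Assumption 1 applies to it whenever this sum is bounded by $D$ on $\mathcal X$, because $g$ is then admissible up to the first exit time.

### B. Preliminaries

The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$, and $e_i$ are the coordinate vectors. The map $\operatorname{sat}_b$ clips each component to $[-b,b]$. Define

$$\eta=T+\nu,\qquad \ell=\ln\frac1\eta,\qquad \tau=\min\Big\{\frac{\bar x_2}{D},\sqrt{\frac{2\bar x_1}{D}}\Big\}. \tag{2}$$

Thus $\tau$ is the earliest time at which (1) can leave $\mathcal X$ with $u=0$. All asymptotic statements refer to $\eta\to0$, with the partition, $D$ and $\mathcal X$ fixed. Implied constants never depend on $B$, $b_{\min}$, $b_{\max}$, $g$ or the noise sequence.

### C. Control Problem Formulation

A *deterministic controller* is a sequence of Borel maps $(y_0,\dots,y_k)\mapsto u_k$. It may use all the bounds above. It is *safe* if $x(t)\in\mathcal X$ for all $t\ge0$ and all admissible $B$, $g$ and noise.

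A *randomized controller* also uses a random seed. The matrix $B$ is fixed before the seed is drawn. The disturbance on $[t_k,t_{k+1})$ and the noise $w_{k+1}$ may be Borel functions of $u_0,\dots,u_k$. The *risk* is the supremum, over these choices, of the probability of ever leaving $\mathcal X$.

The objective is to determine:

- $R_{\det}$, the supremum of the ratios $R$ for which a safe deterministic controller exists;
- $R_q$, the supremum of the ratios $R$ for which a controller of risk at most $q\in(0,1)$ exists.

By scaling the input, neither depends on $b_{\min}$. Our controllers will also track a reference.

*Assumption 4:* The reference $r$ is $\mathcal C^2$. The bounds $\bar r_j=\sup_t|r^{(j)}(t)|_\infty$ satisfy $\bar r_0<\bar x_1$, $\bar r_1<\bar x_2$ and $\bar r_2<\infty$.

*Remark 2:* Different blocks are independent plants and can be controlled in parallel. Conversely, a controller for (1) yields one for its largest block, by simulating the other blocks with gain $b_{\min}I$ and no disturbance or noise. We therefore take a single block, $\kappa=m$, until Corollary 1.

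## III. Adaptive Design

### A. Probing and Adaptation Laws

The controller stores two $m\times m$ matrices. The columns of $U_k$ are input impulses, and those of $Y_k$ are the corresponding measured velocity increments. Select

$$\theta=4m(\sqrt m\,D+2)\eta,\qquad M=\frac1{2\theta\ell},\qquad \bar p=\frac{4\sqrt m\,\theta}{b_{\min}}. \tag{3}$$

We take $\eta$ small enough that $\ell\ge2$ and $M\ge2\sqrt m$. Note that $\ln(M/\sqrt m)\sim\ell$. Start from an invertible $U_0$, with $Y_0=0$ and $p_{-1}=0$, and repeat the following steps.

*1st Step:* If $\sigma_{\min}(Y_k)>\theta$, stop and set $K=k$ and $\hat B=Y_KU_K^{-1}$. Otherwise, among the unit vectors $c$ with $|Y_kc|\le\theta$, let $c_k$ minimize $|U_kc|$. Let $j$ index a component of $c_k$ of largest magnitude.

*2nd Step:* Apply

$$u_k=\frac{p_k-p_{k-1}}T,\qquad p_k=\pm M_kU_kc_k,\qquad M_k=\min\Big\{M,\frac{\bar p}{|U_kc_k|}\Big\}. \tag{4}$$

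Obtain $U_{k+1}$ by replacing column $j$ of $U_k$ with $Tu_k$. The sign in (4) is chosen to maximize $|\det U_{k+1}|$.

*3rd Step:* Obtain $Y_{k+1}$ by replacing column $j$ of $Y_k$ with $y_{2,k+1}-y_{2,k}$.

Here and below, ties are broken by a fixed Borel rule. Law (4) amplifies a combination of impulses that has produced no visible response. It simultaneously cancels the preceding probe, so the probes do not accumulate in the velocity.

### B. Closed-loop Analysis

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose that $|BU_0e_i|\le\eta$ for every $i$. For sufficiently small $\eta$:*

1. *The procedure stops, and*
$$K\le\frac{-\ln|\det(BU_0)|}{\ln(M/\sqrt m)}+O(\ell). \tag{5}$$
2. *During probing, $\big|\int_0^tBu\,ds\big|\le1/\ell$ and $|u|\le2\bar p/T$.*
3. *The estimate is invertible and $\|B\hat B^{-1}-I\|\le1/(4\sqrt m)$.*

*Proof.* Each column of $Y_k-BU_k$ is either a column of $-BU_0$ or has the form $\int_{t_i}^{t_{i+1}}g\,dt+w_{2,i+1}-w_{2,i}$. Its norm is at most $(\sqrt mD+2)\eta=\theta/(4m)$. Hence

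$$\|Y_k-BU_k\|\le\frac{\theta}{4\sqrt m}. \tag{6}$$

It follows that $|BU_kc_k|\le2\theta$ and $|U_kc_k|\le2\theta/b_{\min}$. By (3) and (4),

$$|Bp_k|\le1/\ell,\qquad |p_k|\le\bar p,\qquad M_k\ge2\sqrt m. \tag{7}$$

On $[t_k,t_{k+1}]$ the integral $\int_0^tu\,ds$ moves linearly from $p_{k-1}$ to $p_k$. This proves 2).

Let $U_k'$ be $U_k$ with column $j$ replaced by $p_{k-1}$. Multilinearity gives

$$\det U_{k+1}=\pm M_k(c_k)_j\det U_k-\det U_k'.$$

Since $|(c_k)_j|\ge1/\sqrt m$, the choice of sign ensures

$$|\det U_{k+1}|\ge\frac{M_k}{\sqrt m}|\det U_k|\ge2|\det U_k|. \tag{8}$$

In particular, every $U_k$ is invertible. By (7), all columns of $BU_k$ have norm at most one, so $|\det(BU_k)|\le1$. The procedure therefore stops. Statement 3) follows from (6) and

$$B\hat B^{-1}-I=(BU_K-Y_K)Y_K^{-1}.$$

Let $k_0$ be the first step with $M_k<M$, or $K$ if there is none. By (8), $k_0$ is at most the first term of (5). Suppose that $k_0<K$, and let $c$ be any unit vector. If $|Y_{k_0}c|>\theta$, then $|BU_{k_0}c|\ge\theta/2$ by (6). Otherwise, the choice of $c_{k_0}$ gives $|U_{k_0}c|>\bar p/M$. In both cases $|BU_{k_0}c|\ge\theta/M$.

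Thus $|\det(BU_{k_0})|\ge(\theta/M)^m$. By (8), $K-k_0\le m\log_2(M/\theta)=O(\ell)$, which proves 1). ∎

The *deterministic initialization* is $U_0=(\eta/b_{\max})I$. It gives

$$K\le\frac{\ln(b_{\max}^m/|\det B|)}{\ln(M/\sqrt m)}+O(\ell)\le\frac{m\ln R}{\ln(M/\sqrt m)}+O(\ell). \tag{9}$$

### C. Randomized Initialization

A deterministic controller must allow for a large gain hidden in any untested direction. One random direction, however, reveals the order of $\|B\|$ with high probability.

Let $m\ge2$. Draw $\xi$ uniformly from the unit sphere, and put $s_j=M^j\eta/b_{\max}$. For $j=1,2,\dots$, end this preliminary stage if $s_j>\bar p$. Otherwise, apply $u=s_j\xi/T$ for one period, and end the stage if the measured velocity increment has norm greater than $\theta$. Let $J+1$ be the index at which the stage ends. Then run Section III-A with $U_0=\eta s_JI$.

**Proposition 1.** *Outside an event of probability $O(\eta)$ that depends only on $\xi$ and $B$, the two stages together take*

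$$K\le\frac{(m-1)\ln R}{\ln(M/\sqrt m)}+O(\ell) \tag{10}$$

*samples. Moreover, statements 2) and 3) of Theorem 1 hold, with $3/\ell$ in place of $1/\ell$.*

*Proof.* Each measured increment differs from $s_jB\xi$ by at most $\theta/4$. Also, $s_0\|B\|\le\eta$ and $\bar p\,b_{\min}\ge\theta$. The stopping rule therefore gives

$$s_J|B\xi|\le2\theta,\qquad s_{J+1}\|B\|\ge\theta/2. \tag{11}$$

The preliminary inputs have norm at most $\bar p/T$. They change the velocity by at most $2Ms_J|B\xi|\le2/\ell$.

The component of $\xi$ along a leading right singular vector of $B$ has magnitude at least $2\theta$, except with probability $O(\eta)$. In that case $|B\xi|\ge2\theta\|B\|$, so $s_J\|B\|\le1$ and Theorem 1 applies.

By (11), the largest singular value of $BU_0$ is at least $\eta\theta/(2M)$. The others are at least $\eta^2M^J/R$. Hence

$$-\ln|\det(BU_0)|\le(m-1)(\ln R-J\ln M)+O(\ell).$$

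Substitute this into (5) and add the at most $J+1$ preliminary samples. Since $m\ge2$, the total coefficient of $J$ is nonpositive, and (10) follows. ∎

## IV. Predictive Controller

### A. Contractive Constraint

Fix $\varepsilon\in(0,1)$ and define

$$\mu=\frac{\bar x_2-\bar r_1}4,\qquad \bar a=\bar r_1+2\mu,\qquad k_1=\frac{2\bar a}{\bar x_1-\bar r_0},$$

$$\alpha=\max\Big\{4(D+\bar r_2+2k_1\bar x_2),\ \frac{64\bar x_2^2}{\varepsilon\bar x_1}\Big\}. \tag{12}$$

The backstepping errors and the virtual control are

$$z_1=x_1-r,\qquad a(x_1,t)=\operatorname{sat}_{\bar a}(\dot r-k_1z_1),\qquad z_2=x_2-a.$$

The measured value of $z_2$ is $\hat z_k=y_{2,k}-a(y_{1,k},t_k)$.

As in [1], [3], the optimizer must decrease a Lyapunov function at least as fast as a baseline law. We use $z_{2,i}^2/2$ on each axis and the baseline $\hat Bu=-\alpha\operatorname{sat}_1(\hat z_k/\eta)$. In the estimated model, this requirement reads

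$$\hat z_{k,i}(\hat Bu_k)_i\le-\alpha\,\hat z_{k,i}\operatorname{sat}_1(\hat z_{k,i}/\eta),\qquad i=1,\dots,m. \tag{13}$$

### B. Optimal Control Problem

Let $\mathcal J_k$ be any cost that is continuous in the measurement and the next $N_p$ inputs. One example is a tracking cost predicted with $\hat B$. At each $k\ge K$, solve

$$\min\ \mathcal J_k\quad\text{s.t. (13) and}\quad|\hat Bu_{k+j}|_\infty\le2\alpha,\quad0\le j<N_p, \tag{14}$$

and apply the first input. The hard bound is needed because (13) alone admits inputs that cross $\mathcal X$ within one period.

**Proposition 2.** *Problem (14) has a solution for every measurement.*

*Proof.* The baseline input followed by zeros is feasible. The feasible set is compact because $\hat B$ is invertible. ∎

**Theorem 2.** *Let Assumptions 1–4 hold, let $\eta$ be sufficiently small, and suppose that*

$$\ln R\le(1-\varepsilon)\frac{\tau\ell}{mT}. \tag{15}$$

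*Apply Section III-A with the deterministic initialization, followed by (14). Then:*

1. *$x(t)\in\mathcal X$ for all $t\ge0$.*
2. *$\limsup_{t\to\infty}|x_1(t)-r(t)|=O(\eta)$.*
3. *$|u(t)|\le A(1+\nu/T)/b_{\min}$, where $A$ depends only on $m$, $D$, $\mathcal X$, $\varepsilon$ and the reference bounds.*

*If $m\ge2$ and the randomized initialization is used, then $m$ may be replaced by $m-1$ in (15). Statements 1)–3) then hold with probability $1-O(\eta)$.*

*Proof.* In the randomized case, exclude the event of Proposition 1. Since $T\ell\to0$, (9) or (10) gives $t_K\le(1-\varepsilon/2)\tau$. Up to that time,

$$|x_2(t)|_\infty\le Dt+3/\ell,\qquad |x_1(t)|_\infty\le Dt^2/2+3t/\ell.$$

The state therefore lies in $(1-\varepsilon/4)\mathcal X$ throughout probing.

Now consider $t\ge t_K$, up to the first exit from $\mathcal X$. Statement 3) of Theorem 1 and (14) give $|Bu-\hat Bu|\le\alpha/2$. Moreover, $|\dot a_i|\le\bar r_2+2k_1\bar x_2$ almost everywhere. By (12), both $\dot z_{2,i}$ and $\dot x_{2,i}$ differ from $(\hat Bu)_i$ by at most $3\alpha/4$. In particular $|\dot z_{2,i}|\le3\alpha$, so on $[t_k,t_{k+1})$

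$$|z_{2,i}(t)-\hat z_{k,i}|\le(1+k_1)\nu+3\alpha T.$$

Put $\zeta=(2+k_1+3\alpha)\eta$, and take $\eta$ small enough that $\zeta\le\mu$. If $|z_{2,i}(t)|\ge\zeta$, then $\hat z_{k,i}$ has the same sign and magnitude at least $\eta$. Constraint (13) then yields

$$\operatorname{sgn}(z_{2,i})\,\dot z_{2,i}\le-\alpha/4,\qquad \operatorname{sgn}(z_{2,i})\,\dot x_{2,i}\le-\alpha/4. \tag{16}$$

If $|x_{2,i}|\ge\bar a+\mu=\bar x_2-\mu$, then $z_{2,i}$ has the sign of $x_{2,i}$ and magnitude at least $\mu$. By (16), $|x_{2,i}|$ decreases. The velocity bound is therefore never reached.

Since $|z_{2,i}(t_K)|\le2\bar x_2$, (16) brings $z_{2,i}$ into $[-\zeta,\zeta]$ within time $8\bar x_2/\alpha$ and keeps it there. Meanwhile $x_{1,i}$ moves by at most $8\bar x_2^2/\alpha\le\varepsilon\bar x_1/8$. Afterwards, $x_{1,i}\ge(\bar x_1+\bar r_0)/2$ implies $a_i\le-2\mu$, and hence $\dot x_{1,i}\le-\mu$. The negative side is symmetric. This proves 1).

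Once $|z_{2,i}|\le\zeta$, we have, for $z_{1,i}\ne0$,

$$\operatorname{sgn}(z_{1,i})\,\dot z_{1,i}\le-\min\{k_1|z_{1,i}|,2\mu\}+\zeta.$$

Thus $\limsup|z_{1,i}|\le\zeta/k_1$, which proves 2). Finally, $|u|\le2\bar p/T$ during probing and $|u|\le3\sqrt m\,\alpha/b_{\min}$ afterwards. Together with (3), this proves 3). ∎

*Remark 3:* For $B=b_{\min}I$, a constant disturbance already forces $\sup|u|\ge D/b_{\min}$. When $\nu=O(T)$, statement 3) is within a constant factor of this requirement.

*Remark 4:* Constancy of the gain is essential. For $m=1$, $B=b_{\min}$ and $g\equiv D$, a safe controller must eventually apply some $u_k\le-D/(2b_{\min})$. If the gain could jump to $b_{\max}$ at that instant, safety would require $DT(R/2-1)<2\bar x_2$, that is, $R=O(1/T)$.

## V. Fundamental Limits

### A. Indistinguishable Plants

Normalize $b_{\min}=1$, and let $\mathcal P(R)=\{B=B^\top:\ I\preceq B\preceq RI\}$. Fix $t^*>\tau$. Choose $D'\in(0,D)$ and $\beta>0$ such that

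$$D't^*-2\beta>\bar x_2\qquad\text{or}\qquad \tfrac12D'(t^*)^2-2\beta t^*>\bar x_1. \tag{17}$$

Set

$$N=\Big\lceil\frac{t^*}T\Big\rceil,\qquad c_*=\min\Big\{\frac{D-D'}4,\frac1{2(t^*+2)}\Big\},\qquad C=\sqrt m\,\big(\bar x_2+D(t^*+1)\big).$$

Take $\eta$ small enough that $T\le1$ and $c_*\eta\le\min\{1,\beta,C\}$.

For an arbitrary controller, call $p_k=T\sum_{j\le k}u_j$ its $k$th *query*. After seeing $p_k$, an adversary chooses an *answer* $h_k\in\mathbb R^m$. Let $h(t)$ be the piecewise linear function with $h(0)=0$ and $h(t_{k+1})=h_k$. The controller is supplied with

$$y_{2,k}=D't_ke_1+h(t_k),\qquad y_{1,k}=\tfrac12D't_k^2e_1+\int_0^{t_k}h\,dt. \tag{18}$$

For a fixed seed, $p_k$ is thus determined by $h_0,\dots,h_{k-1}$.

**Proposition 3.** *Let $k\le N$, and suppose that $|Bp_j-h_j|\le c_*\eta$ for all $j<k$. Then admissible disturbances and noise, chosen causally, make the plant with gain $B$ produce the measurements (18) up to time $t_k$. However it is continued, this run violates the constraints in each of the following cases:*

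1. *$k<N$ and $|Bp_k|>C$;*
2. *$k=N$ and $|e_1^\top h_j|\le\beta$ for all $j<N$.*

*Proof.* Let $E(t)=h(t)-\int_0^tBu\,ds$. On $[0,t_k]$ we have $|E|\le c_*\eta$ and $|\dot E|\le2c_*\eta/T$.

If $\nu\le T$, use $g=D'e_1+\dot E$ and no noise. This is admissible because $|\dot E|\le4c_*\le D-D'$.

If $\nu>T$, use $g=D'e_1$ and $w_j=\big(\int_0^{t_j}E\,dt,\ E(t_j)\big)$. This is admissible because $|w_j|\le(t^*+2)c_*\eta\le\eta/2<\nu$.

Both choices produce (18). In case 1), $x_2(t_{k+1})=Bp_k+\int_0^{t_{k+1}}g\,dt$ violates the velocity bound. In case 2), $e_1^\top x_2(t)\ge D't-2\beta$ on $[0,t^*]$, and (17) gives a violation. ∎

Positive definiteness might seem to let the controller resist along $e_1$ before it has explored every input direction. The next result, proved in the Appendix, rules this out.

**Proposition 4.** *For every $n\ge1$ and $\gamma\in(0,1)$, there are a constant $\Gamma\ge1$ and a random symmetric $n\times n$ matrix $G$ with the following property. Let any Borel rule choose at most $n-1$ vectors successively, observing the image of each under $G$. With probability at least $1-\gamma$,*

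$$I\preceq G\preceq\Gamma I,\qquad\text{and}\qquad |e_1^\top Gp|\le\gamma|Gp|\ \text{ for every }p\text{ in their span}. \tag{19}$$

Both proofs below use the following *subspace rule* in $\mathbb R^n$, with $\rho=c_*\eta/(4\Gamma)$. Start with $S=\{0\}$. Whenever an incoming vector has distance greater than $\rho$ from $S$, enlarge $S$ by that vector. Let $\Pi_k$ be the orthogonal projection onto $S$ after step $k$. We say that the rule *fills* when $S=\mathbb R^n$.

Before filling, $G\Pi_k$ can be computed from at most $n-1$ products with $G$, so Proposition 4 applies. At filling, the $n$ added vectors have determinant greater than $\rho^n$ in magnitude.

### B. Deterministic Controllers

**Theorem 3.** *Under Assumptions 1 and 2, if a deterministic controller is safe for every $B\in\mathcal P(R)$, then*

$$m\ln R\le(1+o(1))\,\tau\ell/T.$$

*Proof.* Use Proposition 4 with $n=m$ and $\gamma(C+1)\le\beta$. We may assume that $R\ge2\Gamma$. Apply the subspace rule to $p_0,p_1,\dots$, and answer $h_k=G\Pi_kp_k$ until it fills or $N$ answers have been given. Fix a realization of $G$ satisfying (19). Then $G\in\mathcal P(R)$ and

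$$|Gp_k-h_k|\le\Gamma\rho=c_*\eta/4. \tag{20}$$

Suppose that the rule does not fill. Safety and Proposition 3 give $|Gp_k|\le C$ for all $k<N$. By (19), $|e_1^\top h_k|\le\gamma(C+1)\le\beta$, so case 2) of Proposition 3 contradicts safety. Hence the rule fills at some step $k^*<N$.

Put $\delta=\sqrt m\,c_*\eta/R$, and define

$$\mathcal C_k=\operatorname{conv}\{\pm\delta e_1,\dots,\pm\delta e_m,\ \pm p_0,\dots,\pm p_{k-1}\}.$$

Fix $k\le k^*$, and let $v\ne0$ satisfy $|v^\top p|\le c_*\eta/2$ for all $p\in\mathcal C_k$. Then $|v|\le R/2$, so

$$B_v=G+vv^\top/|v|\in\mathcal P(R).$$

By (20), $|B_vp_j-h_j|\le c_*\eta$ for $j<k$. Safety for both $G$ and $B_v$ therefore gives

$$|v^\top p_k|=|B_vp_k-Gp_k|\le2C.$$

Since this holds for every such $v$, the separating hyperplane theorem yields

$$p_k\in\Lambda\,\mathcal C_k,\qquad \Lambda=\frac{4C}{c_*\eta}. \tag{21}$$

Let $\Delta_k$ be the largest absolute determinant of $m$ vectors in $\mathcal C_k$, so that $\Delta_0=\delta^m$. By multilinearity, this maximum is attained at generators of $\mathcal C_k$. A nonzero determinant of generators of $\mathcal C_{k+1}$ contains $\pm p_k$ at most once. Hence (21) gives $\Delta_{k+1}\le\Lambda\Delta_k$, and

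$$\rho^m<\Delta_{k^*+1}\le\Lambda^N\delta^m.$$

Since $\rho/\delta=R/(4\Gamma\sqrt m)$, we obtain

$$m\ln R\le N\ln\Lambda+m\ln(4\Gamma\sqrt m)=(1+o(1))\,t^*\ell/T.$$

The number $t^*>\tau$ was arbitrary. ∎

### C. Randomized Controllers

The matrix $B_v$ above depends on the queries, so it is unavailable against a randomized controller. We instead fix a direction of very large gain in advance. The controller must then determine its $m-1$ free coordinates to accuracy of order $1/R$.

**Theorem 4.** *Let $m\ge2$ and fix $q\in(0,1)$. Under Assumptions 1 and 2, if a randomized controller has risk at most $q$ over $\mathcal P(R)$, then*

$$(m-1)\ln R\le(1+o(1))\,\tau\ell/T.$$

*Proof.* Let $n=m-1$, and choose $\gamma>0$ such that

$$n\gamma^2\le\tfrac12,\qquad 4\gamma(C+1)\le\beta,\qquad \gamma\le\tfrac{1-q}2.$$

Draw $G$ from Proposition 4 and $\phi$ uniformly from $[0,\gamma]^n$, independently of each other and of the seed. We may assume that $R\ge6\Gamma$. Define

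$$v=\begin{bmatrix}\phi\\1\end{bmatrix},\qquad B=\begin{bmatrix}2G&0\\0&0\end{bmatrix}+\frac R3vv^\top .$$

Write $p'$ for the first $n$ coordinates of $p$. If $I\preceq G\preceq\Gamma I$, then $|\phi|^2\le1/2$ gives

$$p^\top Bp\ge2|p'|^2+2(v^\top p)^2\ge|p|^2,\qquad \|B\|\le2\Gamma+R/2\le R.$$

Thus $B\in\mathcal P(R)$ in that case.

*The answers.* Put $\omega=c_*\eta/(4+2C\sqrt n)$. Obtain $\tilde v$ from $v$ by rounding each $\phi_i$ down to a multiple of $\omega$. At step $k<N$, the adversary computes

$$s_k=\tfrac R3v^\top p_k=e_m^\top Bp_k$$

and halts if $|s_k|>C$. Otherwise it rounds $s_k$ down to a multiple $\chi_k$ of $\omega$ and passes $p_k'$ to the subspace rule. It halts if the rule fills, and otherwise answers

$$h_k=\begin{bmatrix}2G\Pi_kp_k'\\0\end{bmatrix}+\chi_k\tilde v .$$

Whenever $I\preceq G\preceq\Gamma I$, these answers satisfy

$$|Bp_k-h_k|\le2\Gamma\rho+\omega(2+C\sqrt n)=c_*\eta.$$

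Proposition 3 therefore realizes them by an admissible causal strategy. After halting, or after $N$ answers, the adversary uses $g=D'e_1$ and no noise.

*Safety requires filling.* Conditionally on $\phi$ and the seed, event (19) has probability at least $1-\gamma$. Suppose that it holds and that the run is safe. Then $|Bp_k|\le C$ at every step reached, so the adversary can halt only by filling.

If the rule did not fill, we would have $|h_k|,|\chi_k|\le C+1$ for all $k<N$, and hence $|2G\Pi_kp_k'|\le3(C+1)$. By (19) and $0\le\tilde v_1\le\gamma$, this would give

$$|e_1^\top h_k|\le4\gamma(C+1)\le\beta,$$

contradicting Proposition 3. Since the risk is at most $q$,

$$\Pr(\text{filling})\ge1-q-\gamma\ge(1-q)/2. \tag{22}$$

*Filling is unlikely.* Now fix $G$ and the seed. If filling occurs at step $k$, the record $(\tilde v,k,\chi_0,\dots,\chi_k)$ determines $p_0,\dots,p_k$. Each rounded quantity takes at most $L=O(1/\eta)$ values, so there are at most $NL^{N+n}$ records.

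For a given record, consider the $n$ vectors $p_j'$ that enlarged $S$. Their determinant exceeds $\rho^n$ in magnitude. The value $\chi_j$ confines each $\phi^\top p_j'$ to an interval of length $3\omega/R$. The values of $\phi$ that produce this record thus have volume at most $(3\omega/(R\rho))^n$. Since $\omega/\rho\le\Gamma$,

$$\Pr(\text{filling})\le NL^{N+n}\Big(\frac{3\Gamma}{\gamma R}\Big)^n. \tag{23}$$

Combining (22) and (23) gives

$$n\ln R\le(N+n)\ln L+\ln N+O(1)=(1+o(1))\,t^*\ell/T.$$

Again, $t^*>\tau$ was arbitrary. ∎

**Corollary 1.** *Under Assumptions 1–3, as $T+\nu\to0$,*

$$\ln R_{\det}\sim\frac{\tau}{\kappa T}\ln\frac1{T+\nu}.$$

*If $\kappa\ge2$, then for every fixed $q\in(0,1)$,*

$$\ln R_q\sim\frac{\tau}{(\kappa-1)T}\ln\frac1{T+\nu}.$$

*Both statements remain true if $B$ is known to be symmetric positive definite.*

*Proof.* For the lower bounds, apply Theorem 2 to each block with $r=0$, and let $\varepsilon\to0$. Blocks of size one always use the deterministic initialization. For the upper bounds, apply Theorems 3 and 4 to the largest block, as in Remark 2. ∎

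*Remark 5:* With exact measurements, $R_{\det}=(\lfloor\tau/T\rfloor!)^{(1+o(1))/\kappa}$. The tolerable uncertainty is thus a power of the factorial of the number of samples per escape time.

*Remark 6:* Theorems 3 and 4 allow unbounded inputs and need no state-dependent drift. Their disturbances are piecewise constant and switch only at sampling instants. When $\nu>T$, the disturbance is constant, so the limits then also apply to the slowly varying disturbances assumed in [1].

## VI. Consequences for Quadcopter Attitude Control

With the attitude kinematics used in [1], the dynamics have the form (1) with $m=3$. The gain is the inverse inertia matrix multiplied by the map from commands to torques. Table I lists the limits for three levels of prior knowledge about this product.

**Table I.** Limit of $T\ln R/(\tau\ell)$ at the largest tolerable ratio.

| Prior knowledge | $\kappa$ | Deterministic | Randomized |
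|---|---|---|---|
| Each input drives one axis, as in [1] | 1 | $1$ | not treated |
| Roll and pitch coupled, yaw separate | 2 | $1/2$ | $1$ |
| All axes coupled | 3 | $1/3$ | $1/2$ |

With exact measurements and a large fixed $R$, giving up the diagonal structure asymptotically triples the sampling frequency needed by a deterministic controller. An unknown roll–pitch coupling doubles it. One random probing direction removes this doubling, at a risk of $O(T)$.

These conclusions are asymptotic and do not certify a particular hardware configuration. Furthermore, if the torque map is known exactly, the triangle inequalities for principal moments of inertia restrict $B$ to a smaller class. Theorem 2 still applies to that class, but its optimality there is not established.

## VII. Conclusions

This paper determined, to first order in its logarithm, the largest uncertainty in a constant gain matrix that is compatible with sampled-data safety of a box-constrained second-order plant starting at rest. Deterministic controllers pay for every dimension of the largest coupled block. For blocks of size at least two, randomization saves exactly one dimension, while positive definiteness saves none. Both limits are approached by a determinant-increasing adaptation law followed by an always feasible LMPC scheme. Open problems include the exact constant for a prescribed input bound, the class of rigid-body inertias, and higher-order plants.

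## Appendix: Proof of Proposition 4

For $n=1$, take $G=\Gamma=1$. Let $n\ge2$, and let $Z$ be a standard Gaussian element of the space of symmetric $n\times n$ matrices with the Frobenius inner product. Put $W=I+\lambda Z$. Choose $\lambda\in(0,1]$ so that the event

$$\mathcal E=\{\|W-I\|\le1/2\}$$

has probability at least $1-\gamma/2$. Define

$$\sigma_0=\Big(\frac{\lambda\gamma}{6n}\Big)^{n-1},\qquad H=\frac1{\gamma\sigma_0},\qquad \Sigma=\operatorname{diag}(1,H,\dots,H),\qquad G=2\Sigma W\Sigma.$$

On $\mathcal E$ we have $I\preceq G\preceq\Gamma I$, with $\Gamma=3H^2$.

Observing $Gp$ is equivalent to observing $W\Sigma p$. By Gram–Schmidt, and by adding queries if necessary, we may assume that the rule observes $W\xi_1,\dots,W\xi_{n-1}$. Here the $\xi_j$ are orthonormal, and each is determined by the preceding observations. Let $Q_j=\operatorname{span}\{\xi_1,\dots,\xi_j\}$.

Conditionally on the first $j-1$ observations, the compression of $Z$ to $Q_{j-1}^\perp$ is again standard Gaussian. This follows by induction. In an orthonormal basis of $Q_{j-1}^\perp$ that starts with $\xi_j$, the compression has independent Gaussian entries on and above the diagonal. The next observation reveals only its first row and column.

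For $j\le n-1$, choose a unit vector $\psi_j$ orthogonal to $e_1,W\xi_1,\dots,W\xi_{j-1}$, as a Borel function of these vectors. Let $\psi_j'$ be its projection onto $Q_{j-1}^\perp$. On $\mathcal E$, every $s\in Q_{j-1}$ satisfies

$$|\psi_j^\top s|=|\psi_j^\top(I-W)s|\le|s|/2,$$

so $|\psi_j'|^2\ge3/4$.

Given the first $j-1$ observations, $\psi_j^\top W\xi_j$ is Gaussian with variance at least $\lambda^2|\psi_j'|^2/2$. When $|\psi_j'|^2\ge3/4$, its conditional density is therefore at most $1/\lambda$. It follows that

$$\Pr\Big(\mathcal E\ \text{ and }\ |\psi_j^\top W\xi_j|\le\frac{\lambda\gamma}{4n}\Big)\le\frac\gamma{2n}.$$

Hence, with probability at least $1-\gamma$, the event $\mathcal E$ holds and each $W\xi_j$ has distance at least $\lambda\gamma/(4n)$ from $\operatorname{span}\{e_1,W\xi_1,\dots,W\xi_{j-1}\}$. In that case

$$\big|\det[e_1,W\xi_1,\dots,W\xi_{n-1}]\big|\ge\Big(\frac{\lambda\gamma}{4n}\Big)^{n-1}.$$

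Since $|W\xi_j|\le3/2$, we obtain $\operatorname{dist}(e_1,WQ_{n-1})\ge\sigma_0$.

Finally, let $p$ lie in the span of the original queries, and put $z=W\Sigma p\in WQ_{n-1}$. The distance bound gives $|z-z_1e_1|\ge\sigma_0|z_1|$. Consequently,

$$|Gp|=2|\Sigma z|\ge2H\sigma_0|z_1|=\gamma^{-1}|e_1^\top Gp|. \qquad ∎$$
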